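# Single-Head Attention, Convex Covers, and Quasi-Polynomial Approximation in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a quasi-polynomial, how many keys one softmax attention head with bounded values needs to approximate a given function under a log-concave input law. Suppose the target is nearly constant on each of $N$ convex sets. The sets may overlap, touch or be arbitrarily thin. We prove that one head with $\exp(O(\log^4(N/\epsilon)))$ keys approximates the target on their union, outside a set of mass $\epsilon$. The bound does not depend on the dimension. In particular, every convex partition is nearly refined by a max-affine partition of quasi-polynomial size. Conversely, every head yields a convex cover, so heads, convex covers and halfspace decision trees have quasi-polynomially equivalent sizes. Finally, no polynomial bound is possible, and without log-concavity $e^{\Omega(N)}$ keys can be necessary.

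## 1 Introduction

We characterize the functions that a single attention head approximates efficiently. The governing quantity is the number of convex sets needed to cover the input with pieces on which the target is nearly constant.

Liu, Hu, Song and Liu [1] interpret a head as a *max-affine partition* with one value attached to each cell. They use this view to prove universality. Their quantitative result spends one cell on each ball of a fine cover of the domain. On a full-dimensional domain, the number of balls is exponential in the dimension, however simple the target is. Among their closing questions is that of near-optimal partitions for a specific task.

The obstacle is that max-affine partitions are rigid. Any two disjoint convex sets are separated by a hyperplane, but a head cannot choose these hyperplanes independently. The wall between cells $i$ and $j$ must be the zero set of a difference $\ell_i-\ell_j$ of two scores. A general convex partition must therefore be subdivided before a head can draw it. For $N$ sets in $\mathbb R^D$, the arrangement of all separating hyperplanes uses $N^{O(D)}$ cells, and a knock-out tournament uses $2^{N-1}$. Both costs are exponential in high dimension.

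We show that a quasi-polynomial number of cells is enough. Our setting has three features:

1. There is one softmax, with affine scores and constant values, as in the constructions of [1].
2. The input law is any log-concave distribution, such as a Gaussian or the uniform law on a convex body.
3. We assume no margin, smoothness, shape regularity or bound on the dimension.

**Contributions.**

- **One Head Realizes Every Convex Cover.** For $N$ convex sets and exceptional mass $\epsilon$, a head with $\exp(O(\log^4(N/\epsilon)))$ keys suffices. For constant $\epsilon$ the bound is $\exp(O(\log^3N))$ (Theorem 4.1).
- **A Characterization of Efficient Approximation.** For each individual target, the least number of keys is quasi-polynomially equivalent to its convex covering number (Theorem 4.2).
- **Two Lower Bounds.** The quasi-polynomial cannot be replaced by a polynomial, even on the cube (Theorem 5.1). For general input laws, the cost can be exponential (Theorem 5.2).

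**Organization.** Section 2 fixes the model. Section 3 shows that a head can simulate an adaptive sequence of partitions. Sections 4 and 5 give the upper and lower bounds. Complete proofs are in the appendix.

### Related Work

**Approximation by Attention.** Universality of attention without feed-forward layers is proved in [1, 2], and for prompted heads in [3]. Shi and Liao [4] obtain rates on cubes and manifolds from a softmax partition of unity. The rates in [1, 3, 4] are exponential in the ambient or intrinsic dimension. Su and Liu [5] identify hard attention with a power diagram. Usami et al. [6] use convexity of the cells to prove an exponential lower bound for fusing heads, exactly or uniformly on all of $\mathbb R^D$.

**Convex Partitions and Decision Trees.** Max-affine partitions are the power diagrams, or regular subdivisions, of discrete geometry, and many convex partitions are not of this form [7, 8]. The classical bounds for binary space partitions have the dimension in the exponent [9].

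On the Boolean cube, a function with a small DNF and a small CNF has a decision tree of quasi-polynomial size [10], and polynomial size can fail [11]. Smyth [12] proves a distributional counterpart. Those results concern subcubes, and two disjoint subcubes always conflict in a coordinate. Theorem 4.1 is an analogue for arbitrary convex sets, where no coordinates are distinguished. To our knowledge, no published bound for this problem is both dimension-free and subexponential in $N$.

**Sources of Our Techniques.** Sampling from a softmax and updating by an antisymmetric matrix is the method of Grigoriadis and Khachiyan for matrix games [13]. It needs a margin, and our main work is to remove that need. Improving a predictor until no simple test helps follows [14], and our error reduction is standard boosting [15]. The proof of Theorem 5.1 adapts the level-one inequality of O'Donnell and Servedio [16], which [17] extends to parity trees.

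## 2 Preliminaries

**Notation.** We flatten an input $Z\in\mathbb R^{d\times n}$ to $x\in\mathbb R^D$, where $D=dn$. Targets are measurable and take values in $[-1,1]^r$, and $\|\cdot\|$ is the maximum norm. Logarithms are natural. All implied constants are absolute. A *log-concave law* is a probability measure with a log-concave density. Given such a law $\mu$, we call $F$ *$\epsilon$-close* to $f$ if $\mu\{\|F-f\|>\epsilon\}\le\epsilon$. The *oscillation* of $f$ on a set is the supremum of $\|f(x)-f(x')\|$ over pairs of its points.

**Attention Heads.** A *head with $M$ keys* is a function

$$A(x)=\frac{\sum_{j=1}^M e^{\ell_j(x)}\,v_j}{\sum_{j=1}^M e^{\ell_j(x)}},\qquad \ell_j\text{ affine},\quad v_j\in[-1,1]^r .$$

The scores $\ell_j$ are unrestricted, so every temperature is allowed. The corresponding *hard head* returns $v_j$ for the first index $j$ that maximizes $\ell_j(x)$. Its cells are convex and form a *max-affine partition*.

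For $r=dn$, every head is a map $\mathrm{Attn}\circ\mathrm{Linear}$ in the sense of [1], by the following encoding from that paper. Use tokens $(j,a,\pm)$ with $a\in[d]$, repeating all keys equally often if $2dM<n$. Against query column $c\le n$, give this token the score $\ell_j(x)+\log(1\pm v_j[a,c]/2)$ and the value $\pm2d\,e_a$. The first $n$ output columns are then $A(x)$.

**Gumbel-Max Identity.** If $G_1,\dots,G_M$ are independent standard Gumbel variables, then $\arg\max_j(\ell_j(x)+G_j)$ has the softmax law. Hence every head is an average of hard heads with the same number of keys.

**Log-Concave Laws.** Marginals of log-concave functions are log-concave [18]. We fix an absolute constant $K\ge1$ for which the following known facts hold. In the first two, $Y$ is a real affine function of a log-concave random vector.

- **(F1)** If $\mathbb EY^2\le1$, then $\mathbb Ee^{|Y|/K}\le2$ [19].
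- **(F2)** If $\mathbb EY^2=1$, then $\Pr(|Y|\le t)\le Kt$ for all $t>0$ [20].
- **(F3)** A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is at most $K^k(\det\Sigma)^{-1/2}$. This is the slicing theorem of Klartag and Lehec [21], combined with [22].
- **(F4)** A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ke^{-\|z\|_2/K}$ at $z$ [23].

## 3 Attention as Adaptive Partitioning

A head appears to ask one question about its input. We first observe that it can simulate a whole adaptive interrogation.

**Definition 3.1 (Attention Tree).** An *attention tree* is a finite rooted tree in which every internal node assigns an affine score to each of its children.

- At a *soft* node, the input $x$ moves to a random child drawn from the softmax of the scores.
- At a *hard* node, the scores are distinct functions, and $x$ moves to the first maximizer.

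We write $q_s(x)$ for the probability that $x$ reaches leaf $s$. A *hard tree* has only hard nodes. With values attached to its leaves, it computes a function.

Each $q_s$ is a product of softmax probabilities and indicators of convex sets, so it is log-concave. Conditioning on a leaf therefore preserves log-concavity.

**Proposition 3.1 (A Head Absorbs a Tree).**

(a) For every attention tree, there is a random hard tree of the same shape that sends $x$ to leaf $s$ with probability $q_s(x)$.

(b) Let a hard tree with $M$ leaves compute $F:\mathbb R^D\to[-1,1]^r$. There are heads $A_\lambda$ with $M$ keys such that, for almost every $x$, $A_\lambda(x)\to F(x)$ as $\lambda\to\infty$. At such $x$, the corresponding hard heads equal $F(x)$ for all large $\lambda$.

*Proof Sketch.* For (a), add Gumbel noise at the soft nodes. For (b), give each leaf the sum of the scores along its path, with much larger weights on earlier levels. This is the usual perturbation device for regular subdivisions [8]. Details are in Appendix A. ∎

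## 4 A Single Head Realizes Every Convex Cover with Quasi-Polynomially Many Keys

### 4.1 Approximation from a Convex Cover

**Theorem 4.1 (Convex-Cover Approximation).** Let $\mu$ be a log-concave law on $\mathbb R^D$. Let $N\ge2$, $0<\epsilon\le1/2$ and $\rho\ge0$. Let $C_1,\dots,C_N$ be nonempty convex sets with union $\Omega$, and let $f:\Omega\to[-1,1]^r$ have oscillation at most $\rho$ on each $C_i$. Then there is a head $A$ with $M$ keys such that

$$\mu\{x\in\Omega:\|A(x)-f(x)\|>4\rho+\epsilon\}\le\epsilon,\qquad \log M=O\Big(\log N\cdot\log^2\frac N\epsilon\cdot\log\frac1\epsilon\Big).$$

The same holds for a hard head, with $4\rho$ in place of $4\rho+\epsilon$.

Theorem 4.1 replaces the small balls of [1, Theorem 5.1] by arbitrary convex sets. Two special cases show what this gains.

**Corollary 4.1.1.** Let $\mu$ be log-concave, in any dimension.

(a) For any $N$ disjoint convex sets, some max-affine partition with $\exp(O(\log^4(N/\epsilon)))$ labelled cells names the set containing $x$, for all $x$ in their union outside mass $\epsilon$.

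(b) Let $f$ take values in $[-1,1]$ and be affine on each of $N$ convex sets that cover the support of $\mu$. Then some head with $\exp(O(\log^4(N/\epsilon)))$ keys is $\epsilon$-close to $f$.

*Proof.* For (a), take $f=e_i$ on the $i$-th set and $\rho=0$. For (b), cut each set into $\lceil16/\epsilon\rceil$ slabs on which $f$ has oscillation at most $\epsilon/8$, and apply the theorem with $\epsilon/2$. ∎

The theorem rests on the following constant-error statement, in which the input law itself need not be log-concave. For $x\in\Omega$, let $w(x)$ be the least index with $x\in C_{w(x)}$.

**Proposition 4.1 (Finding a Compatible Set).** Let $P$ be a probability measure on $\Omega$ with $\mathrm{KL}(P\|\mu)\le\Lambda$ for some log-concave $\mu$. There is a hard tree with at most

$$\exp\big(O((\log N+\Lambda)^2\log N)\big)$$

leaves that outputs an index $j(x)$ with $P\{x:C_{j(x)}\cap C_{w(x)}=\emptyset\}\le1/10$.

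**Overview of Proof Strategy.** For disjoint $C_i$ and $C_j$, let $h_{ij}=-h_{ji}$ be a separating affine function that is nonnegative on $C_i$. We call it a *wall*.

- **Step 1: Fit a Softmax Predictor until It Is Stable.** We grow a tree with a softmax predictor of $w$ at each leaf. Its loss starts below $L=1+\log N+\Lambda$. After $O(L)$ rounds, no small subtree reduces the loss noticeably.
- **Step 2: Antisymmetry Forces Small Margins.** Sample $J$ from the predictor, and add a small multiple of $h_{iJ}$ to the $i$-th score. By antisymmetry, the normalizer is unchanged to first order on average, while the true score rises. Stability therefore forces $x$ to lie very close to the wall between $w$ and $J$.
- **Step 3: Small Margins Force Low Dimension.** Under a log-concave law, lying close to $k$ independent walls costs $\Omega(k)$ in relative entropy. So the walls from $w$ to sampled indices nearly lie in a space of dimension $O(L)$.
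- **Step 4: Exchange the True Index with a Sample.** The space in Step 3 depends on the unknown $w$. But a stable predictor makes $w$ indistinguishable from a sample. The walls from $J$ therefore also lie near a low-dimensional space, and this space is known to the tree.
- **Step 5: Read That Space.** One hard node now estimates $h_{iJ}(x)$ for all relevant $i$ at once. This value is tiny for $i=w$, but not for a typical $i$ separated from $J$. That would improve the predictor, unless $C_w$ and $C_J$ usually intersect.

Boosting then reduces the error from $1/10$ to $\epsilon$. It reweights the input law, which is why Proposition 4.1 allows $P\ne\mu$. Appendices B.1 and B.2 contain the proofs.

### 4.2 Characterization of Efficient Approximation

Fix a log-concave $\mu$ and a target $f$.

**Definition 4.1 (Three Measures of Size).**

- $\mathrm{Keys}_\epsilon$ is the least number of keys of a head that is $\epsilon$-close to $f$.
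- $\mathrm{Tree}_\epsilon$ is the least number of leaves of an $\epsilon$-close decision tree with halfspace tests and leaf values in $[-1,1]^r$.
- $\mathrm{Cov}_\epsilon$ is the least number of convex sets with the following property. Some function $g$ from their union $\Omega$ to $[-1,1]^r$ has oscillation at most $\epsilon$ on each set and satisfies $\mu\{x\in\Omega:\|g-f\|\le\epsilon\}\ge1-\epsilon$.

**Theorem 4.2 (Keys, Covers and Trees).** For $0<\epsilon\le1/10$:

(a) $\log\mathrm{Keys}_{6\epsilon}=O(\log^4(\mathrm{Cov}_\epsilon/\epsilon))$.

(b) $\mathrm{Cov}_{2\epsilon}\le(\mathrm{Keys}_\epsilon)^k$ with $k=\lceil2\epsilon^{-2}\log(2r/\epsilon)\rceil$. If $f$ takes values in $\{-1,1\}$, one may take $k=1$.

(c) $\mathrm{Cov}_\epsilon\le\mathrm{Tree}_\epsilon$ and $\log\mathrm{Tree}_{6\epsilon}=O(\log^8(\mathrm{Cov}_\epsilon/\epsilon))$.

For example, a binary classifier has an accurate head of quasi-polynomial size exactly when its two classes are close to two disjoint unions of quasi-polynomially many convex sets.

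*Proof Sketch.* Part (a) follows from Theorem 4.1. For (b), average $k$ Gumbel samples of the head and intersect their cells. For (c), find the largest score by scanning the keys in random order. Details are in Appendix B.3. ∎

## 5 Limits of the Approximation

The quasi-polynomial loss in Theorem 4.1 is unavoidable.

**Theorem 5.1 (No Polynomial Bound).** For infinitely many $N$, there are a cube $[0,1)^D$, a cover of it by $N$ boxes, and a function $f$ into $\{-1,1\}$ that is constant on each box, with the following property. Under the uniform law, every head that is $(1/\log N)$-close to $f$ has at least $\exp((\log N)^{1.16})$ keys.

*Proof Sketch.* We apply iterated majority to fast square waves of the coordinates. A convex cell of volume $v$ can bias or correlate only $O(\log(1/v))$ of these bits. So a head with $M$ keys has correlation $O(\sqrt{\log M})$ with their sum, whereas the target has a large correlation. Appendix C.1 gives the proof. ∎

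An assumption on the input law is also necessary.

**Theorem 5.2 (Exponential Cost without Log-Concavity).** For every even $N$, there are disjoint convex cones $C_1,\dots,C_N$ and log-concave laws $\nu_i$ on $C_i$ with the following property. Put $\nu=\frac1N\sum_i\nu_i$, and let $f=(-1)^i$ on $C_i$. Every head with $\int|A-f|\,d\nu\le1/2$ has at least $e^{N/7200}$ keys.

Thus the knock-out bound $2^{N-1}$ is essentially optimal for general laws. Theorem 5.2 also rules out a version of Theorem 4.1 with uniform error on $\Omega$.

*Proof Sketch.* The cone $C_i$ consists of the skew-symmetric matrices whose $i$-th row is positive off the diagonal. A convex cell that is heavy under the Gaussian law contains a proportional share of almost every $\nu_i$. Appendix C.2 gives the proof. ∎

## 6 Concluding Remarks

**Key Insights and Results.** Under log-concave inputs, the rigidity of max-affine partitions costs only a quasi-polynomial. At that scale, convexity of the cells is the only constraint on what one head can approximate.

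**Limitations.**

- **Exponents.** For $\epsilon=1/\log N$, the lower bound on $\log M$ is $(\log N)^{1.16}$ and the upper bound is $(\log N)^{3+o(1)}$.
- **Model.** The converse and the lower bounds concern one softmax with bounded values. They do not cover large cancelling values, quadratic scores, or an output matrix that sums many query columns.
- **Existence.** We do not bound the scores or analyze training, and the constants are large.

**Implications and Future Work.**

- What is the correct power of $\log N$?
- The cones in Theorem 5.2 leave most of the space uncovered. If the convex sets cover all of $\mathbb R^D$, does a quasi-polynomial bound hold for every input law?
- Can the tree of Proposition 4.1 be learned efficiently from labelled samples?

# Appendix

## A Proof of Proposition 3.1

(a) At every soft node, add independent standard Gumbel variables to the scores and declare the node hard. The new scores are almost surely distinct functions. The Gumbel-max identity and independence across nodes give the claim.

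(b) Let $b$ be the height of the tree. If the path to leaf $s$ passes through children with scores $\ell_1,\ell_2,\dots$, give $s$ the score $\sum_t\lambda^{b+1-t}\ell_t$ and keep its value.

For almost every $x$, no node has a tie. Compare the leaf reached by such an $x$ with any other leaf, and let $t$ be the first level at which their paths differ. The difference of their scores is $\lambda^{b+1-t}(\Delta+O_x(1/\lambda))$ for some $\Delta>0$. This tends to $+\infty$, which proves both statements. ∎

## B Proofs of Results in Section 4

### B.1 Proof of Proposition 4.1

Call $(i,j)$ *separated* if $C_i\cap C_j=\emptyset$. For each separated pair, choose a nonconstant affine function $h_{ij}=-h_{ji}$ that is nonnegative on $C_i$ and nonpositive on $C_j$. For all other pairs, put $h_{ij}=0$. Set

$$L=1+\log N+\Lambda,\quad \alpha=\frac1{600K^2},\quad \tau=\alpha^2,\quad \delta=\alpha^6,\quad m=\lceil L/\alpha\rceil,\quad B=(4N^2)^m .$$

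We use the Donsker–Varadhan inequality $\mathbb E_{\pi}G\le\mathrm{KL}(\pi\|\pi')+\log\mathbb E_{\pi'}e^G$. Together with (F1), it shows that affine functions are $P$-integrable.

**Step 1: A Stable Model.** A *model* is an attention tree together with affine functions $\ell_{s,i}$, for leaves $s$ and $i\in[N]$, such that $\sum_{s,i}\int e^{\ell_{s,i}}q_s\,d\mu=1$. It defines two laws for a triple $(X,S,I)$:

$$\mathbb P(dx,s,i)=\mathbf 1[i=w(x)]\,q_s(x)\,P(dx),\qquad \mathbb Q(dx,s,i)=e^{\ell_{s,i}(x)}q_s(x)\,\mu(dx).$$

Its *loss* is

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathrm{KL}(P\|\mu)-\mathbb E_{\mathbb P}\,\ell_{S,I}(X)\ \ge 0 .$$

A *refinement* attaches to each leaf an attention tree with at most $B$ leaves. Let $T$ be the new leaf. Under both laws it is generated from $(X,S)$ by the same rule, independently of $I$. So the divergence between the two laws of $(X,T,I)$ still equals the loss.

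Call a random variable $g$ *admissible* for the refinement if $g=g_{T,I}(X)$ almost surely, for some affine functions $g_{t,i}$. If $\mathbb E_{\mathbb Q}e^g<\infty$, the functions $\ell_{s,i}+g_{t,i}-\log\mathbb E_{\mathbb Q}e^g$ define a model on the refined tree. Its loss is smaller by exactly $\mathbb E_{\mathbb P}g-\log\mathbb E_{\mathbb Q}e^g$.

Start with one leaf and $\ell_{s,i}=-\log N$, so that the loss is at most $L$. While some refinement and admissible $g$ reduce the loss by more than $\delta$, apply them. This stops within $L/\delta$ rounds. The final model has at most $B^{L/\delta}$ leaves, and we fix it from now on. For every refinement,

$$\mathbb E_{\mathbb P}g\le\delta+\log\mathbb E_{\mathbb Q}e^g\quad\text{for all admissible }g,\tag{B.1}$$

$$|\mathbb P(E)-\mathbb Q(E)|\le\alpha^3\quad\text{for all events }E\text{ determined by }(T,I),\tag{B.2}$$

$$\mathbb E_{\mathbb P}G\le L+\log\mathbb E_{\mathbb Q}e^G\quad\text{for all bounded }G=G(X,T,I).\tag{B.3}$$

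Here (B.1) is the stopping rule and (B.3) is the Donsker–Varadhan inequality. For (B.2), apply (B.1) to $g=\eta\mathbf 1_E$ with $\eta=\pm2\sqrt\delta$, and use Hoeffding's lemma $\log\mathbb E_{\mathbb Q}e^g\le\eta\,\mathbb Q(E)+\eta^2/8$.

Now refine each leaf $s$ by $m$ successive soft nodes, all with the scores $\ell_{s,1},\dots,\ell_{s,N}$. Call their outcomes $J_1,\dots,J_m$. This uses $N^m\le B$ leaves. Under $\mathbb Q$, the law of $(X,S,I,J_1,\dots,J_m)$ is

$$q_s(x)\,\frac{\exp\big(\ell_{s,i}(x)+\ell_{s,j_1}(x)+\dots+\ell_{s,j_m}(x)\big)}{\big(\sum_u e^{\ell_{s,u}(x)}\big)^m}\,\mu(dx).\tag{B.4}$$

This expression is **log-concave in $x$** and **symmetric in $(i,j_1,\dots,j_m)$**. The law of $(X,S,I,J_1)$ is given by the same formula with $m=1$. Under $\mathbb P$, the variables $J_1,\dots,J_m$ are exchangeable given $(X,S,I)$.

We ignore leaves with $\int q_s\,d\mu=0$. At every other leaf, each tuple of indices has positive $\mathbb Q$-probability. At leaf $s$, rescale $h_{ij}$ for each separated pair by a positive constant so that

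$$\mathbb E_{\mathbb Q}\big[h_{ij}(X)^2\mid S=s,\ I=i,\ J_1=j\big]=1 .$$

By symmetry, this preserves $h_{ij}=-h_{ji}$. We suppress the dependence on $s$ and write $H=h_{IJ_1}(X)$. Under $\mathbb P$ we have $X\in C_I$, and hence $H\ge0$.

**Step 2: The Margin Is Small.** Symmetry of (B.4) and antisymmetry of the walls give $\mathbb E_{\mathbb Q}H=0$. By (F1), conditionally on $(S,I,J_1)$, we have $\mathbb E_{\mathbb Q}e^{|H|/K}\le2$.

The variable $g=\sqrt\delta\,H/K$ is admissible, and the exponential series gives $e^g\le1+g+\delta e^{|H|/K}$. So $\mathbb E_{\mathbb Q}e^g\le1+2\delta$, and (B.1) gives $\mathbb E_{\mathbb P}g\le3\delta$. That is,

$$\mathbb E_{\mathbb P}H\le3K\alpha^3.\tag{B.5}$$

**Step 3: Few Walls Are Independent.** For a tuple $(s;i,j_1,\dots,j_m)$, let $\nu$ be the conditional law of $X$ under $\mathbb Q$ given this tuple. It is log-concave and does not depend on the order of the $m+1$ indices. Call a position $k\in[m]$ *free* if

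$$\operatorname{dist}_{L_2(\nu)}\Big(h_{ij_k},\ \operatorname{span}\big(\{1\}\cup\{h_{ij_l}:l\ne k\}\big)\Big)>\tau .$$

Let $U$ be the set of free positions of $(S;I,J_1,\dots,J_m)$. Put $a=\tau/(8K)$, and let $V$ be the number of $k\in U$ with $|h_{IJ_k}(X)|\le a$.

Fix the tuple and a nonempty $U'\subseteq U$. The covariance determinant of $(h_{ij_k}(X))_{k\in U'}$ under $\nu$ is a Gram determinant. It equals the product of the squared distances of each coordinate from the span of $1$ and the preceding coordinates. Hence it is at least $\tau^{2|U'|}$. By (F3),

$$\nu\big\{|h_{ij_k}|\le a\text{ for all }k\in U'\big\}\le(2aK/\tau)^{|U'|}=4^{-|U'|}.$$

Expanding $e^V=\prod_{k\in U}\big(1+(e-1)\mathbf 1[|h_{ij_k}|\le a]\big)$ gives

$$\mathbb E_\nu e^V\le\Big(1+\frac{e-1}4\Big)^{|U|}\le e^{|U|/2}.$$

So (B.3), with $G=V-|U|/2$, yields $\mathbb E_{\mathbb P}[V-|U|/2]\le L$. On the other hand, Markov's inequality and (B.5) give

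$$\mathbb E_{\mathbb P}[\,|U|-V\,]\le m\,\mathbb P(H>a)\le24K^2\alpha m .$$

Add these two bounds and use exchangeability of $J_1,\dots,J_m$. We obtain

$$\mathbb P(1\in U)=\frac{\mathbb E_{\mathbb P}|U|}m\le\frac{2L}m+48K^2\alpha\le50K^2\alpha .$$

**Step 4: Exchange $I$ and $J_1$.** Let $\mathcal E$ be the event that position $1$ is free for the swapped tuple $(S;J_1,I,J_2,\dots,J_m)$. Symmetry of (B.4) gives $\mathbb Q(\mathcal E)=\mathbb Q(1\in U)$. Both events depend only on the leaf and on $I$. Two applications of (B.2) give

$$\mathbb P(\mathcal E)\le50K^2\alpha+2\alpha^3\le52K^2\alpha.\tag{B.6}$$

Given $(s,j_1,\dots,j_m)$, call $i$ *readable* if $(i,j_1)$ is separated and position $1$ is not free for $(s;j_1,i,j_2,\dots,j_m)$. The swap leaves $\nu$ unchanged, and $h_{ij_1}=-h_{j_1i}$. So for each readable $i$ we can choose

$$\hat h_i\in\operatorname{span}\{1,h_{j_1j_2},\dots,h_{j_1j_m}\}\quad\text{with}\quad\|h_{ij_1}-\hat h_i\|_{L_2(\nu)}\le\tau.\tag{B.7}$$

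The measure $\nu$ and the coefficients depend on $i$, but the span does not.

**Step 5: Read the Span.** Given $(s,j_1,\dots,j_m)$, consider the nonconstant functions among $\hat h_i$ and $\hat h_i\pm\alpha$, for readable $i$. There are at most $3N$ of them. All are affine functions of the same vector $(h_{j_1j_l}(x))_{l=2}^m\in\mathbb R^{m-1}$. By the cell count for hyperplane arrangements, they realize at most

$$\sum_{k<m}\binom{3N}k\le(4N)^m$$

sign patterns without zeros.

Attach a hard node with one child for each realized pattern $\sigma$. Its score is $\sum_u\sigma_u u(x)$, where $u$ runs over the functions above. Almost every $x$ has its own pattern as the unique maximizer. Together with the $m$ soft nodes, this is a refinement with at most $N^m(4N)^m=B$ leaves.

Let $\mathcal R$ be the event that $I$ is readable. Put $\hat H=\hat h_I(X)$ on $\mathcal R$, and $\hat H=0$ elsewhere. The sign of $\hat H$ and the event $\{|\hat H|\le\alpha\}$ are almost surely determined by $(T,I)$. Therefore

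$$g=\mathbf 1_{\mathcal R}\,\operatorname{sign}(\hat H)\,\frac{\hat H-H}{K\tau}$$

is admissible. We have $g\le\mathbf 1_{\mathcal R}|\hat H-H|/(K\tau)$. Conditioning on $(S,I,J_1,\dots,J_m)$ and using (B.7) and (F1), we get $\mathbb E_{\mathbb Q}e^g\le2$. By (B.1), $\mathbb E_{\mathbb P}g\le\delta+\log2\le1$.

Under $\mathbb P$ we also have $K\tau g\ge\mathbf 1_{\mathcal R}|\hat H|-H$. With (B.5), this gives

$$\mathbb E_{\mathbb P}[\mathbf 1_{\mathcal R}|\hat H|]\le K\alpha^2+3K\alpha^3\le2K\alpha^2,$$

and so

$$\mathbb P(\mathcal R,\ |\hat H|>\alpha)\le2K\alpha.\tag{B.8}$$

Under $\mathbb Q$, however, $\hat H$ is rarely small:

$$\mathbb Q(\mathcal R,\ |\hat H|\le\alpha)\le\mathbb Q\big((I,J_1)\text{ separated},\ |H|\le2\alpha\big)+\mathbb Q\big(\mathcal R,\ |H-\hat H|>\alpha\big)\le2K\alpha+\alpha .$$

The first term is bounded by (F2), conditionally on $(S,I,J_1)$. The second is bounded by (B.7) and Markov's inequality. By (B.2),

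$$\mathbb P(\mathcal R,\ |\hat H|\le\alpha)\le2K\alpha+\alpha+\alpha^3\le4K\alpha.\tag{B.9}$$

**Conclusion.** If $(I,J_1)$ is separated, then $\mathcal E$ or $\mathcal R$ occurs. By (B.6), (B.8) and (B.9),

$$\mathbb P\big(C_{w(X)}\cap C_{J_1}=\emptyset\big)\le58K^2\alpha<\frac1{10}.$$

The index $J_1$ is the output of the model's tree followed by one soft node. This tree has at most $NB^{L/\delta}=\exp(O(L^2\log N))$ leaves. By Proposition 3.1(a) and averaging, some hard tree of the same shape has error at most $1/10$. ∎

### B.2 Proof of Theorem 4.1

Say that an index $j$ is *right at* $x\in\Omega$ if $C_j\cap C_{w(x)}\neq\emptyset$. We define weights $\omega_t$, starting from $\omega_0=\mathbf 1_\Omega$, and put $Z_t=\int\omega_t\,d\mu$.

While $Z_t>\epsilon/2$, apply Proposition 4.1 to $P_t=\omega_t\mu/Z_t$, and let $j_{t+1}(x)$ be the output of the resulting tree. Put $\omega_{t+1}=\omega_t/2$ where this output is right, and $\omega_{t+1}=2\omega_t$ elsewhere. Then

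$$Z_{t+1}\le\Big(\frac9{10}\cdot\frac12+\frac1{10}\cdot2\Big)Z_t=0.65\,Z_t .$$

So the process stops after $k=O(\log(1/\epsilon))$ rounds. If $k=0$, then $\mu(\Omega)\le\epsilon/2$ and there is nothing to prove. In every round $dP_t/d\mu\le2^{t+1}/\epsilon$, so we may take $\Lambda=O(\log(1/\epsilon))$.

Run the $k$ trees one after another. This gives a hard tree with $M$ leaves, where $\log M=O(k\log N\log^2(N/\epsilon))$. Call $x\in\Omega$ *good* if more than half of the $k$ outputs are right at $x$. At all other points of $\Omega$ we have $\omega_k\ge1$, so their mass is at most $Z_k\le\epsilon/2$.

Let $y_i$ be the value of $f$ at some point of $C_i$. If $j$ is right at $x$, then passing through a common point of $C_j$ and $C_{w(x)}$ gives $\|y_j-f(x)\|\le2\rho$.

Label a leaf with outputs $j_1,\dots,j_k$ by any $y\in[-1,1]^r$ that is within $2\rho$ of $y_{j_t}$ for more than half of the indices $t$. Use $0$ if there is no such $y$. At a good $x$, the point $f(x)$ itself qualifies. Two strict majorities share an index, so $\|y-f(x)\|\le4\rho$.

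Finally, apply Proposition 3.1(b). For large $\lambda$, outside a further set of mass $\epsilon/2$, the hard head equals the tree and the head is within $\epsilon$ of it. ∎

### B.3 Proof of Theorem 4.2

(a) Apply Theorem 4.1 to the function $g$ in the definition of $\mathrm{Cov}_\epsilon$, with $\rho=\epsilon$. If there is only one set, repeat it. The resulting head is within $6\epsilon$ of $f$ outside mass $2\epsilon$.

(b) Let $A$ be an $\epsilon$-close head with $M$ keys. Let $g$ be the average of $k$ independent hard heads given by the Gumbel-max identity. For each $x$, Hoeffding's inequality gives

$$\Pr(\|g(x)-A(x)\|>\epsilon)\le2re^{-k\epsilon^2/2}\le\epsilon.$$

So some realization of $g$ is $2\epsilon$-close to $f$. It is constant on each of at most $M^k$ intersections of cells, and these are convex.

If $f$ takes values in $\{-1,1\}$, draw a single hard head $F$. Wherever $|A-f|\le\epsilon$, the nonnegative variable $1-fF$ has mean at most $\epsilon$. Hence $\Pr(fF\le0)\le\epsilon$ there, and some realization of $\operatorname{sign}F$ equals $f$ outside mass $2\epsilon$.

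(c) The leaves of a halfspace tree are convex, which gives the first inequality. For the second, Theorem 4.1 gives a hard head within $5\epsilon$ of $f$ outside mass $2\epsilon$. It has $M$ keys with $\log M=O(\log^4(\mathrm{Cov}_\epsilon/\epsilon))$, and we may assume that its scores are distinct functions.

Scan the keys in a uniformly random order, comparing each with the best so far. Every comparison is a halfspace test. For almost every $x$, the number $Y$ of records is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/M$. Thus $\mathbb E2^Y=M+1$.

Put $u=\lceil\log_2((M+1)/\epsilon)\rceil$. By Markov's inequality, some order has $\mu\{Y>u\}\le\epsilon$. Use this order, and stop with output $0$ at the $(u+1)$-st record. A leaf is determined by the positions of its records, so there are at most $(M+1)^{u+1}$ leaves. The tree is within $5\epsilon$ of $f$ outside mass $3\epsilon$. ∎

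## C Proofs of Results in Section 5

### C.1 Proof of Theorem 5.1

**Construction of the Target.** Let $D=3^k$, and let $Q$ be the least even integer with $Q\ge24K^2D^2$. Put $\psi(s)=(-1)^{\lfloor Qs\rfloor}$ and $z_i=\psi(x_i)$. Under the uniform law, the $z_i$ are independent uniform signs. Let $f$ be their iterated three-way majority of height $k$.

At every input, some $2^k$ of the bits certify the value of $f$. Fixing the intervals of length $1/Q$ that contain these coordinates gives a box on which $f$ is constant. Hence $N=(DQ)^{2^k}$ boxes cover the cube, with repetitions allowed, and $2^k\le\log N=O(k2^k)$.

Given one input $a$, the majority of three uniform signs has mean $a/2$. Iterating gives $\mathbb E[fz_i]=2^{-k}$, so

$$\mathbb E\Big[f\sum_iz_i\Big]=(3/2)^k.\tag{C.1}$$

**A Convex Cell Affects Few Bits.** Let $X$ be uniform on a convex subset $\Gamma$ of the cube with positive volume. Let $R(\Gamma)$ consist of the $i$ for which $|\mathbb E_\Gamma z_i|>D^{-2}$, or $|\mathbb E_\Gamma z_iz_j|>D^{-2}$ for some $j\ne i$. We claim that

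$$|R(\Gamma)|\le2\log(1/\operatorname{vol}\Gamma).\tag{C.2}$$

Each $i\in R(\Gamma)$ has a *parent* $j\neq i$ with $\mathbb E_\Gamma\big|\mathbb E_\Gamma[z_i\mid X_j]\big|>D^{-2}$. Let $p(s,t)$ be the density of $(X_i,X_j)$, and let $\sigma$ be the $L_2$ distance from $X_i$ to the affine functions of $X_j$.

The superlevel sets of $p(\cdot,t)$ are intervals, and the integral of $\psi$ over any interval is at most $1/Q$ in absolute value. Therefore

$$D^{-2}<\int\Big|\int p(s,t)\psi(s)\,ds\Big|\,dt\le\frac1Q\int\sup_sp(s,t)\,dt\le\frac{2K^2}{Q\sigma}.$$

The last step applies (F4) to the standardized regression residual of $X_i$ and the standardized $X_j$. It follows that $\sigma<1/12$. The conditional differential entropy then satisfies

$$\operatorname{Ent}(X_i\mid X_j)\le\log(\sqrt{2\pi e}\,\sigma)<-1.$$

In either the natural order of the coordinates or its reverse, at least half of $R(\Gamma)$ come after their parents. Apply the chain rule in that order. Each coordinate lies in $[0,1)$, so every term is at most $0$. This gives $\log\operatorname{vol}\Gamma=\operatorname{Ent}(X)\le-|R(\Gamma)|/2$, which proves (C.2).

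**Correlation Bound.** Let $F$ be a hard head with $M$ keys, and let $R=R(\Gamma)$ for the cell $\Gamma$ containing a uniform random point. The entropy of the cell is at most $\log M$, so (C.2) gives $\mathbb E|R|\le2\log M$.

For $i\ne j$ we have $\mathbb E[z_iz_j]=0$. The cells for which $i$ and $j$ are not both in $R$ contribute at most $D^{-2}$ to this mean in absolute value. So the remaining cells also contribute at most $D^{-2}$, and

$$\mathbb E\Big(\sum_{i\in R}z_i\Big)^2\le\mathbb E|R|+1\le1+2\log M .$$

Since $F$ is constant on cells and $|F|\le1$, the indices outside $R$ contribute at most $1/D$ to $\mathbb E[F\sum_iz_i]$. Hence

$$\mathbb E\Big[F\sum_iz_i\Big]\le1+\sqrt{1+2\log M}.$$

By the Gumbel-max identity, the same bound holds for every head $A$ with $M$ keys.

If $A$ is $\epsilon$-close to $f$ with $\epsilon=1/\log N\le2^{-k}$, then $\mathbb E(f-A)^2\le5\cdot2^{-k}$. Also $\mathbb E(\sum_iz_i)^2=3^k$. By (C.1) and Cauchy–Schwarz,

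$$(3/2)^k\le1+\sqrt{1+2\log M}+\sqrt{5\,(3/2)^k}.$$

Thus $\log M=\Omega((9/4)^k)$. Since $\log_2(9/4)>1.169$ and $\log N=O(k2^k)$, this exceeds $(\log N)^{1.16}$ for large $k$. ∎

### C.2 Proof of Theorem 5.2

Let $x$ range over skew-symmetric $N\times N$ matrices, and let $\gamma$ make the entries above the diagonal independent standard Gaussians. Row $i$, without its diagonal entry, has the standard Gaussian law $\gamma'$ on $\mathbb R^{N-1}$.

Put $C_i=\{x:x_{ij}>0\text{ for all }j\ne i\}$. These cones are disjoint. Let $\nu_i$ be $\gamma$ conditioned on $0<x_{ij}<1/(2\sqrt N)$ for all $j\ne i$. This law is log-concave, and under it row $i$ has Euclidean norm at most $1/2$.

Let $\Gamma$ be a convex set with $\gamma(\Gamma)>0$, and define

$$p_i(y)=\frac{\gamma(\Gamma\mid\text{row }i=y)}{\gamma(\Gamma)}.$$

This function is log-concave by [18]. It is the density, relative to $\gamma'$, of row $i$ under $\gamma(\cdot\mid\Gamma)$. Each independent entry belongs to two rows, so Shearer's inequality for relative entropy [24] gives

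$$\sum_i\mathrm{KL}(p_i\gamma'\|\gamma')\le2\log(1/\gamma(\Gamma)).$$

Call $i$ *typical* if its term is at most $1/800$. At most $1600\log(1/\gamma(\Gamma))$ indices are not typical.

For typical $i$, Pinsker's inequality gives $\int(1-p_i)_+\,d\gamma'\le1/40$. So the convex set $\{p_i\ge0.9\}$ has Gaussian measure at least $3/4$. It contains the ball of radius $1/2$ about the origin, since otherwise it would lie in a halfspace of measure less than $0.7$. Averaging $p_i$ over the law of row $i$ under $\nu_i$ gives

$$\nu_i(\Gamma)\ge0.9\,\gamma(\Gamma).$$

Now let $F$ be a hard head with $M$ keys, taking the value $v_\Gamma$ on cell $\Gamma$. The numbers $1-(-1)^iv_\Gamma$ lie in $[0,2]$ and sum to $N$. Keeping only typical indices and cells of positive measure, we get

$$\int(1-fF)\,d\nu\ \ge\ \frac{0.9}N\sum_\Gamma\gamma(\Gamma)\Big(N-3200\log\frac1{\gamma(\Gamma)}\Big)\ \ge\ 0.9\Big(1-\frac{3200\log M}N\Big).$$

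The left side is affine in $F$, so the bound also holds for every head $A$ with $M$ keys. Since $1-fA=|A-f|$, an error of at most $1/2$ forces $\log M\ge N/7200$. ∎
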